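\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\dT}{\partial\mathcal T_h}
\newcommand{\bb}{\bm\beta}
\newcommand{\bn}{\bm n}
\newcommand{\bt}{\bm t}
\newcommand{\I}{\mathcal I}
\newcommand{\W}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Convergence Rates for an HDG Method for Dirichlet Boundary Control of 2D Convection Diffusion PDEs with a Continuous Convection Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
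We determine the worst-case control error of the hybridizable discontinuous Galerkin (HDG) method of Hu, Mateos, Singler and Zhang in terms of the modulus of continuity $m$ of the convection field. The domain is a polygon with angles below $2\pi/3$, the target state lies in $H^t$ with $t>1/2$, and the triangulations are quasi-uniform. The admissible moduli range from a H\"older modulus fixed by these data to arbitrarily weak ones. The error is $O(h\,m(h))$ for flux degree $k\ge1$ and $O\big(h(\int_h^1m(t)^2\,dt/t)^{1/2}\big)$ for $k=0$. A divergence-free field on a square attains the first bound on all such meshes, and the second on uniform meshes. For continuous fields the best general rates are therefore $o(h)$ and $o(h|\log h|^{1/2})$. In particular, the order $3/2-\varepsilon$ previously stated for $k=1$ fails without further smoothness of the field, while the known order $1/2$ for $k=0$ can essentially be doubled. For $k=0$ on uniform meshes of a square we also find the leading term of the error.
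\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$. This paper concerns the control $u\in L^2(\Gamma)$ that minimizes
\begin{equation}\label{cost}
J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Gamma)}^2,\qquad\gamma>0,
\end{equation}
where the state $y$ solves
\begin{equation}\label{state}
-\Delta y+\bb\cdot\nabla y=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma .
\end{equation}
The convection field satisfies the hypothesis used for the error analysis in \cite{HMSZ}:
\begin{equation}\label{beta}
\bb\in[C(\overline\Omega)]^2,\qquad\nabla\cdot\bb\in L^\infty(\Omega)\cap H^1(\Omega),\qquad\nabla\cdot\bb\le0 .
\end{equation}
The optimal control is characterized by \eqref{state} together with
\begin{equation}\label{adjoint}
L^*z:=-\Delta z-\nabla\cdot(\bb z)=y-y_d\ \text{ in }\Omega,\qquad z=0,\quad\partial_{\bn}z=\gamma u\ \text{ on }\Gamma .
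\end{equation}

For the Poisson equation, conforming discretizations of this problem are analyzed in \cite{CR,MRV,AMPR,PV}. On general quasi-uniform meshes, linear elements give first order for the control, up to a logarithm, when the angles are below $2\pi/3$. Logarithms also appear in the related boundary flux estimates \cite{HMW,LM,PW}. Chen, Monk and Zhang \cite{CMZ} obtained optimal orders, up to logarithms, for the standard HDG method with $k\ge1$ and smooth solutions. An LDG method for the problem with convection is studied in \cite{BHY}.

Hu, Mateos, Singler and Zhang \cite{HMSZ} introduced an HDG method with fluxes of degree $k$, and with states, traces and control of degree $k+1$. For a rectangle, a smooth target, and any field satisfying \eqref{beta}, they state the control rates $O(h^{3/2-\varepsilon})$ for $k=1$ and $O(h^{1/2})$ for $k=0$. They observed first order for $k=0$ and left the true rate open. The same two rates appear in the sequel \cite{II} and for embedded DG methods in \cite{CFSZ}. We know of no lower bounds for these methods.

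We show that neither rate is the right one under \eqref{beta}. For example, on a square with a smooth target and quasi-uniform triangulations we prove
\[
\|u-u_h\|_{L^2(\Gamma)}=o(h)\quad(k\ge1),\qquad
\|u-u_h\|_{L^2(\Gamma)}=o\big(h|\log h|^{1/2}\big)\quad(k=0),
\]
and neither bound can be improved by any prescribed factor that tends to zero. Theorem \ref{main} gives matching upper and lower bounds for each admissible modulus of continuity $m$ of $\bb$. In particular, the lowest order method is first order for all fields with modulus $m$ if and only if $\int_0^1m(t)^2\,dt/t<\infty$.

The two lower bounds have different causes. For $k\ge1$ the obstruction is the control itself. In Section \ref{sec:cont} we build a flow from rows of eddies that accumulate at the boundary. For $y_d=1$ and a suitable choice of amplitudes, the optimal control is not in $H^1(\Gamma)$, and piecewise polynomials of fixed degree cannot approximate it at any order above one, even on adapted partitions. Thus Theorem 2.10 and Corollary 4.2 of \cite{HMSZ} need an additional hypothesis; see Remark \ref{gap}.

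For $k=0$ the obstruction is the method. On a uniform mesh of a square, the discrete control reproduces only the fraction $3/(5+8\sqrt2)\approx0.18$ of the slope of $u$ on the boundary edges, up to terms bounded in $L^2(\Gamma)$. This produces the logarithm. It also shows that on these meshes the order is exactly one for the test problem of \cite{HMSZ}, with the stabilization required by the theory there.

Several of our tools are borrowed. The role of the square Dini condition for functions with small second differences, along with the lacunary examples and the martingale argument, is classical \cite{WZ,AP}. Estimating boundary fluxes by duality, with the distance to $\Gamma$ as a weight, follows \cite{LM,PW,PV}. The closest result is the bound of Pfefferer and Vexler \cite{PV} for the gradient of a discrete harmonic extension, weighted by the square root of the distance. We show that the \emph{jumps} of the HDG extension can carry the full distance, and this avoids any spurious logarithm. The use of point symmetry of the mesh comes from superconvergence theory \cite{SSW}.

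\section{Analysis of the Dirichlet Control Problem}\label{sec:cont}

We write $\|\cdot\|_D$ for the norm of $L^2(D)$, and $(\cdot,\cdot)$ and $\ip{\cdot}{\cdot}$ for inner products over two- and one-dimensional sets. Constants in $\lesssim$ and $O(\cdot)$ may depend on the data, but not on $h\in(0,1/2]$. The sides of $\Omega$ are $\Gamma_i$. The affine function $\ell_i$ is the signed distance to the line containing $\Gamma_i$, positive in $\Omega$. Arclength on a side is $s$, and $\bt$ is the corresponding unit tangent.

Let $\omega$ be the largest angle of $\Omega$. Throughout, we fix $\alpha$ with
\begin{equation}\label{alpha}
0<\alpha<\min\{1/2,\ \pi/\omega-3/2\},\qquad y_d\in H^{1/2+\alpha}(\Omega).
\end{equation}
Such an $\alpha$ exists when $\omega<2\pi/3$ and $y_d\in H^t(\Omega)$ for some $t>1/2$. This covers the setting of \cite[Corollary 4.2]{HMSZ}.

\begin{definition}
An \emph{admissible modulus} is a bounded nondecreasing function $m:(0,\infty)\to(0,\infty)$ such that $m(0+)=0$ and $m(t)t^{-\alpha}$ is nonincreasing. A function $F$ \emph{has modulus $m$} if $|F(x)-F(x')|\le Cm(|x-x'|)$ for some $C$. We set
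\[
\Lambda(h)=\Big(\int_h^1m(t)^2\,\frac{dt}t\Big)^{1/2}.
\]
\end{definition}

Note that $m(2t)\le2m(t)$ and $h^\alpha\lesssim m(h)\lesssim1\lesssim\Lambda(h)\lesssim|\log h|^{1/2}$. We assume that $\bb$ satisfies \eqref{beta} and has an admissible modulus $m$. The latter is no restriction, since a bounded nondecreasing $\varpi\ge0$ with $\varpi(0+)=0$ is dominated by the admissible modulus
\begin{equation}\label{majorant}
m(t)=\min\{t,1\}^\alpha+\sup_{\lambda\ge1}\lambda^{-\alpha}\varpi(\lambda t).
\end{equation}

The following facts from \cite[Section 2]{HMSZ} use only that $\bb$ and $\nabla\cdot\bb\le0$ are bounded. The operator $L^*$ is an isomorphism from $H^2(\Omega)\cap H^1_0(\Omega)$ onto $L^2(\Omega)$. The state $S\mu$ for $\mu\in L^2(\Gamma)$ is defined by
\begin{equation}\label{veryweak}
(S\mu,L^*\varphi)_\Omega=-\ip{\mu}{\partial_{\bn}\varphi}_\Gamma\qquad\forall\varphi\in H^2(\Omega)\cap H_0^1(\Omega),
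\end{equation}
and it is the variational solution if $\mu\in H^{1/2}(\Gamma)$. There is a unique optimal control, and it satisfies \eqref{adjoint} with $y=Su$. Since $S1=1$, the derivative of $J$ at $0$ in the direction $1$ is $-\int_\Omega y_d$. Hence
\begin{equation}\label{nonzero}
\textstyle\int_\Omega y_d\ne0\quad\Longrightarrow\quad u\not\equiv0 .
\end{equation}

We also use two standard results for $w\in H^1(\Omega)$, both valid under \eqref{alpha}.
\begin{description}
\item[(E1)] If $w|_\Gamma=0$ and $\Delta w\in L^4(\Omega)$, then $w\in W^{2,4}(\Omega)$ \cite[Chapter 4]{Gri}.
\item[(E2)] If $\Delta w\in H^{1/2+\alpha}(\Omega)$, and $w|_\Gamma$ is continuous and lies in $H^{2+\alpha}(\Gamma_i)$ for each $i$, then $w\in H^{5/2+\alpha}(\Omega)$. See \cite{Dau}, and \cite{ASV} for the lifting of the data.
\end{description}

\subsection{Study of the adjoint state}

Let $\Omega(x,r)=\Omega\cap B(x,r)$.

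\begin{lemma}\label{split}
We have $y\in H^1(\Omega)$, $z\in W^{2,4}(\Omega)$ and $-\Delta z=F+g$, where $F$ has modulus $m$ and $g\in H^{1/2+\alpha}(\Omega)$. Moreover, $z=z_1+z_2$ with $z_2\in H^{5/2+\alpha}(\Omega)$, $z_1\in W^{2,p}(\Omega)$ for all $p<\infty$, and
\begin{equation}\label{osc}
\inf_{B\in\mathbb R^{2\times2}}\Big(r^{-2}\int_{\Omega(x,r)}|D^2z_1-B|^4\Big)^{1/4}\lesssim m(r)\qquad\forall x\in\overline\Omega,\ r>0.
\end{equation}
\end{lemma}

\begin{proof}
Adjacent sides have independent normals, so there is a smooth field $\bm\nu$ with $\bm\nu\cdot\bn=1$ on $\Gamma$; compare \cite[Lemma 1]{PV}. Since $\nabla z=\gamma u\bn$ on $\Gamma$,
\begin{equation}\label{nu}
u=\gamma^{-1}\bm\nu\cdot\nabla z|_\Gamma .
\end{equation}
Thus $u\in H^{1/2}(\Gamma)$ and $y\in H^1(\Omega)$. Put $F=\bb\cdot\nabla z$ and $g=y-y_d+z\nabla\cdot\bb\in H^{1/2+\alpha}(\Omega)$. Both lie in $L^4(\Omega)$, so (E1) gives $z\in W^{2,4}(\Omega)\subset C^{1,1/2}(\overline\Omega)$. Hence $F$ has modulus $m$. Extend it to $\mathbb R^2$ with compact support and the same modulus.

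Let $v_0$ be the Newtonian potential of $F$. Let $v_i$ be its Dirichlet Green potential in $\{\ell_i>0\}$, that is, the Newtonian potential of the odd reflection of $F|_{\{\ell_i>0\}}$. If $F_r$ is the mollification of $F$ at a scale $r\lesssim1$, then
\[
\|F-F_r\|_{L^\infty}\lesssim m(r),\qquad\|F_r\|_{C^\alpha}\lesssim m(r)r^{-\alpha}.
\]
Apply the Calder\'on--Zygmund bound $L^\infty\to\mathrm{BMO}$ and the John--Nirenberg inequality \cite{Stein} to $F-F_r$. Apply the Schauder estimate in the plane or half-plane \cite[Chapter 4]{GT} to $F_r$. It follows that $D^2v_0$ and $D^2v_i$ satisfy the analogue of \eqref{osc} on bounded parts of $\{\ell_i>0\}$. They also lie in $L^p(\Omega)$ for all $p<\infty$. Therefore
\[
z_1=v_0+\sum_{i\ge1}(v_i-v_0)
\]
has the stated properties, and $-\Delta z_1=F$ in $\Omega$.

On $\Gamma_j$ we have $z_1=\sum_{i\ne j}(v_i-v_0)$. Each $v_i-v_0$ is harmonic in $\{\ell_i>0\}$, and its Hessian has bounded mean oscillation. So $|D^3(v_i-v_0)|\lesssim1/\ell_i$. For $i\ne j$ we have $\ell_i\gtrsim d$ on $\Gamma_j$, where $d$ is the distance to the endpoints of $\Gamma_j$. Thus $\varphi=\partial_s^2z_1|_{\Gamma_j}$ satisfies $|\varphi'|\lesssim1/d$, and
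\[
\int|\varphi(s+t)-\varphi(s)|^2\,ds\lesssim\int_0^\infty\log^2(1+t/s)\,ds\lesssim t .
\]
Since $\alpha<1/2$, this gives $\varphi\in H^\alpha(\Gamma_j)$. Now (E2) applies to $z_2=z-z_1$.
\end{proof}

\begin{lemma}\label{ureg}
The control is continuous, vanishes at the corners, and lies in $H^{1/2+\alpha}(\Gamma)$. For each $h$ there is a function $\tilde u$, in $H^1$ on each side, with
\[
\|u-\tilde u\|_\Gamma\lesssim h\,m(h),\qquad\|\partial_s\tilde u\|_\Gamma\lesssim\Lambda(h).
\]
In particular, $u\in H^1(\Gamma)$ if $\Lambda(0)<\infty$.
\end{lemma}

\begin{proof}
The continuous field $\nabla z$ is normal to both sides at a corner, so it vanishes there. The regularity follows from \eqref{nu}, because $\nabla z_1$ is H\"older continuous with every exponent below one and $\nabla z_2\in H^{1+\alpha}(\Omega)$.

Fix a side, and let $f=\partial_{\bn}z_1$ on it. By \eqref{osc} and Morrey's inequality, $f$ is within $Cr\,m(r)$ of an affine function on each interval of length $r$. Let $f_j$ be its piecewise linear interpolant on $2^j$ equal intervals. Then
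\[
|f-f_j|\lesssim2^{-j}m(2^{-j}),\qquad|f_{j+1}'-f_j'|\lesssim m(2^{-j}).
\]
The function $f_{j+1}'-f_j'$ has mean zero on each interval of level $j$, so these differences are mutually orthogonal. For $2^{-j}\simeq h$ we obtain $\|f_j'\|^2\lesssim1+\sum_{i<j}m(2^{-i})^2\lesssim\Lambda(h)^2$. Take $\tilde u=\gamma^{-1}(f_j+\partial_{\bn}z_2)$.
\end{proof}

The Hessian of $z$ need not have a trace, so we regularize it. Define
\[
\rho=h+\operatorname{dist}(\cdot,\Gamma),\qquad\rho_c=h+\operatorname{dist}(\cdot,\text{corners}),\qquad\|A\|_\rho=h^{1/2}\|A/\rho\|_\Omega .
\]

\begin{lemma}\label{hess}
For each $h$ there is a symmetric matrix field $A\in H^1(\Omega)$ with $\|A\|_\Omega\lesssim1$ and
\begin{equation}\label{A}
\|D^2z-A\|_\rho+h^{1/2}\|\nabla A\|_\Omega+h^{1/2}\|A/\rho_c\|_\Omega\lesssim m(h).
\end{equation}
\end{lemma}

\begin{proof}
Let $A_1(x)$ be the mean of $D^2z_1$ over $\Omega$ with respect to the weight $(\rho(x)-|x-\cdot|)_+$. Let $B$ be the minimizer in \eqref{osc} for $\Omega(x,2\rho(x))$. Since $\rho$ is $1$-Lipschitz,
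\[
|A_1-B|+\rho|\nabla A_1|\lesssim m(\rho)\quad\text{on }\Omega(x,\rho(x)/2).
\]
Cover $\Omega$ by such sets with bounded overlap, and use \eqref{osc} again. Since $m(t)\le m(h)(t/h)^\alpha$ for $t\ge h$, and $2\alpha<1$,
\[
\|D^2z_1-A_1\|_\rho^2+h\|\nabla A_1\|_\Omega^2\lesssim h\int_\Omega\frac{m(\rho)^2}{\rho^2}\lesssim h\int_h^\infty\frac{m(t)^2}{t^2}\,dt\lesssim m(h)^2 .
\]
Let $A_2$ be the mollification at scale $h$ of an $H^{1/2+\alpha}$ extension of $D^2z_2$. Then $\|D^2z_2-A_2\|_\Omega+h\|\nabla A_2\|_\Omega\lesssim h^{1/2+\alpha}$. So $A=A_1+A_2$ satisfies the bounds for the first two terms in \eqref{A}.

Let $p=4/(1-2\alpha)$. The maximal theorem and Sobolev's embedding give $\|A\|_{L^p(\Omega)}\lesssim1$. H\"older's inequality then gives $\|A/\rho_c\|_\Omega\lesssim h^{-2/p}=h^{\alpha-1/2}$.
\end{proof}

\subsection{A flow with a rough optimal control}\label{sec:example}

Let $\Omega=(0,1)^2$, $y_d=1$ and $\gamma>0$. Let $0<\alpha<1/2$, and let $m$ be any admissible modulus. Choose $\eta\in C_c^\infty(1,2)$ with $\int e^{-t}\eta(t)\,dt=1$. Put $\lambda_j=2^j\pi$ and $m_j=m(1/\lambda_j)$, and define
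\begin{equation}\label{psi}
\psi(x)=\sum_{j\ge1}\frac{m_j}{\lambda_j}\,\eta(\lambda_jx_2)\sin(\lambda_jx_1),\qquad\bb^0=(-\partial_2\psi,\partial_1\psi).
\end{equation}
The terms have disjoint supports. Thus $|\bb^0|\lesssim m(x_2)$ and $|\nabla\bb^0|\lesssim m(x_2)/x_2$, so $\bb^0$ has modulus $m$. Also $\psi=0$ on $\Gamma$.

Let $\bb$ be the sum of the four copies of $\bb^0$ obtained by rotating the square about its center. Then $\bb$ has modulus $m$, is smooth in $\Omega$, is divergence free, and is tangent to $\Gamma$. In particular, it satisfies \eqref{beta}.

For a partition of $\Gamma$ into segments, $P_1$ denotes the $L^2$ projection onto discontinuous piecewise affine functions.

\begin{theorem}\label{rough}
The optimal control for these data has the following properties.
\begin{enumerate}
\item[(a)] For each degree $q_0$ there is $c>0$ such that $\|u-w\|_\Gamma\ge cN^{-1}m(N^{-1})$ whenever $w$ is a piecewise polynomial of degree at most $q_0$ on a partition of $\Gamma$ into $N$ segments.
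\item[(b)] There are $c,C>0$ such that $\|\partial_sP_1u\|_\Gamma\ge c\Lambda(H)-C$ on uniform partitions of width $H$.
\end{enumerate}
Consequently, $u\in H^1(\Gamma)$ if and only if $\Lambda(0)<\infty$.
\end{theorem}

\begin{proof}
By \eqref{nonzero} and rotational symmetry, there is a closed interval $I_0\subset(0,1)$ of positive length on which $u(s):=u(s,0)$ has no zero. Put
\[
\W(s)=\sum_{j\ge1}\frac{m_j}{\lambda_j}\cos(\lambda_js).
\]
We first show that there is a bounded function $b_0$ such that, uniformly for $s,s_0\in I_0$,
\begin{equation}\label{local}
u(s)-u(s_0)=u(s_0)\big(\W(s)-\W(s_0)\big)+b_0(s_0)(s-s_0)+O(|s-s_0|^{3/2}).
\end{equation}

Let $\xi$ be the decaying solution of $-\xi''+\xi=\eta$ on $(0,\infty)$ with $\xi(0)=0$. Then $\xi'(0)=1$. The function
\[
\Xi(x)=\sum_{j\ge1}m_j\lambda_j^{-2}\xi(\lambda_jx_2)\cos(\lambda_jx_1)
\]
is $C^{1,1/2}$ in the closed upper half-plane. It satisfies $-\Delta\Xi=\beta^0_2$, $\Xi(s,0)=0$ and $\partial_2\Xi(s,0)=\W(s)$.

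Take a smooth cutoff $\zeta$ that equals one near $I_0\times\{0\}$ and is supported in a small neighborhood of this segment. On $\overline\Omega\cap\operatorname{supp}\zeta$, the field $\bb-\bb^0$ is smooth and $y\in C^{1/2}$. The latter follows from the local $W^{1,4}$ estimate at a flat boundary, since $\Delta y\in L^2(\Omega)$ and $u$ is the trace of a $W^{1,4}$ function by \eqref{nu}.

Let $x^0=(s_0,0)$ and $\tilde z=\zeta(z+\gamma u(s_0)\Xi)$. Since $\nabla z(x^0)=(0,-\gamma u(s_0))$,
\[
-\Delta\tilde z=F_0+F_1,\qquad F_0=\zeta\,\bb^0\cdot(\nabla z-\nabla z(x^0)),
\]
where $F_1$ is bounded in $C^{1/2}$ uniformly in $s_0$, and $|F_0(x)|\lesssim|x-x^0|^{1/2}$. For $s\in I_0$, Green's representation in the half-plane gives
\[
-\gamma\big(u(s)-u(s_0)\W(s)\big)=\partial_2\tilde z(s,0)=T_0(s)+T_1(s),\qquad T_i(s)=\int_{x_2>0}\mathcal K(s,x)F_i(x)\,dx,
\]
where $\mathcal K$ is the Poisson kernel. By the Schauder estimate, $T_1$ is bounded in $C^{1,1/2}$.

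For $T_0$ we use $|\partial_s^i\mathcal K|\lesssim|x-(s,0)|^{-1-i}$. The number $T'=\int\partial_s\mathcal K(s_0,x)F_0(x)\,dx$ is bounded. With $d=|s-s_0|$ and $r=|x-x^0|$,
\begin{align*}
|T_0(s)-T_0(s_0)-T'(s-s_0)|&\lesssim\int_{r<2d}r^{1/2}\Big(\frac1{|x-(s,0)|}+\frac d{r^2}\Big)dx+d^2\int_{r>2d}r^{-5/2}\,dx\\
&\lesssim d^{3/2}.
\end{align*}
This proves \eqref{local}.

(a) Choose an integer $q>\max\{q_0,2\}$ so large that $\sum_{l\ge1}4^l\sin^q(2^{-l-1}\pi)\le1/4$. Let $\mathsf D$ be the forward difference of order $q$ with step $\delta=2^{-j}$. It annihilates $\cos(\lambda_is)$ for $i>j$ and multiplies $\cos(\lambda_js)$ by $(-2)^q$. Also
\[
|\mathsf D\cos(\lambda_{j-l}s)|\le2^q\sin^q(2^{-l-1}\pi),\qquad m_{j-l}/\lambda_{j-l}\le4^lm_j/\lambda_j .
\]
Hence $|\mathsf D\W(s)|\ge2^{q-2}m_j/\lambda_j$ wherever $|\cos(\lambda_js)|\ge1/2$.

If $[s,s+q\delta]\subset I_0$, then \eqref{local} gives $\mathsf Du(s)=u(s)\mathsf D\W(s)+O(\delta^{3/2})$. Since $\delta^{1/2}=o(m(\delta))$, for small $\delta$ we have $|\mathsf Du|\gtrsim\delta\,m(\delta)$ on a set of such $s$ of measure at least $|I_0|/2$. On the other hand, $\mathsf Dw=0$ outside a set of measure at most $Nq\delta$. Choose a sufficiently small dyadic $\delta\simeq1/N$ with $Nq\delta\le|I_0|/4$. Then $|\mathsf D(u-w)|\gtrsim\delta\,m(\delta)$ on a set of measure at least $|I_0|/4$. The $L^2$ norm of $\mathsf D(u-w)$ on this set is at most $2^q\|u-w\|_\Gamma$, which proves (a).

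(b) We may assume that $H$ is small. Let $\W_H$ be the part of $\W$ with $\lambda_j\le1/H$, so that $|\W-\W_H|\lesssim H$ and $|\W_H''|\lesssim1/H$. Let $I$ be the union of the segments contained in $I_0$. By \eqref{local},
\[
\partial_sP_1u=u\,\W_H'+O(1)\quad\text{pointwise on }I.
\]
Since $\int_I\sin(\lambda_is)\sin(\lambda_js)\,ds=\frac12|I|\delta_{ij}+O(1/\max\{\lambda_i,\lambda_j\})$, we have
\[
\|\W_H'\|_I^2=\tfrac12|I|\sum_{\lambda_j\le1/H}m_j^2+O(1)\ge c\Lambda(H)^2-C .
\]
This proves (b). The last assertion follows from (b), the bound $\|\partial_sP_1u\|_\Gamma\lesssim\|\partial_su\|_\Gamma$, and Lemma \ref{ureg}.
\end{proof}

\begin{remark}\label{gap}
For these data, \cite[Theorem 2.10]{HMSZ} asserts that $u\in H^s(\Gamma)$ for all $s<3/2$. The assertion is restated in \cite[Theorem 2.1]{II} and \cite[Theorem 1]{CFSZ}; all numbers refer to the arXiv versions. Theorem \ref{rough} disproves it. The gap is in the proof of \cite[Lemma 2.1]{HMSZ}, which needs fractional differentiability of $\bb\cdot\nabla z$. Smoothness of $\nabla\cdot\bb$ does not provide this. That step is correct for Lipschitz fields. The error estimate \cite[Theorem 4.1]{HMSZ}, which takes regularity as a hypothesis, is not affected.
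\end{remark}

\section{HDG Formulation}

Let $\Th$ be a conforming, shape-regular, quasi-uniform triangulation with largest diameter $h$. The spaces $\bm V_h$ and $W_h$ consist of discontinuous piecewise polynomial vector fields of degree $k$ and scalars of degree $k+1$. The space $M_h$ consists of edgewise polynomials of degree $k+1$, and $M_h(\partial)$ is its restriction to $\Gamma$. The $L^2$ projections onto $\bm V_h$, $W_h$ and $M_h$ are $\bm\Pi$, $\Pi$ and $P_M$. The subscripts $\Th$ and $\dT$ indicate sums over elements and over their boundaries.

The method of \cite{HMSZ} stabilizes the state with $h^{-1}+\tau_1$ and the adjoint state with $h^{-1}+\tau_2$. We impose the conditions used there, and take $\tau_2$ bounded uniformly in $h$:
\begin{equation}\label{tau}
\tau_2\text{ is piecewise constant on }\dT,\qquad\tau_1=\tau_2+\bb\cdot\bn,\qquad\tau_2+\tfrac12\bb\cdot\bn>0 .
\end{equation}

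We eliminate the fluxes by a weak gradient, as in \cite{MWY}. Let $X_h=W_h\times M_h$. For $V=(v,\widehat v)\in X_h$ put $[V]=v-\widehat v$ on $\dT$, and let $X_h^0=\{V\in X_h:\widehat v|_\Gamma=0\}$. Define $GV\in\bm V_h$ by
\[
(GV,\bm r)_K=(\nabla v,\bm r)_K-\ip{[V]}{\bm r\cdot\bn}_{\partial K}\qquad\forall\bm r\in\bm V_h,\ K\in\Th .
\]
For $W=(w,\widehat w)\in X_h$ set
\begin{align*}
a_K(V,W)&=(GV,GW)_K+h^{-1}\ip{[V]}{[W]}_{\partial K},\\
b(V,W)&=(\bb\cdot\nabla v,w)_{\Th}-\ip{\bb\cdot\bn[V]}{\widehat w}_{\dT}+\ip{\tau_2[V]}{[W]}_{\dT},
\end{align*}
and let $a_0=\sum_Ka_K$ and $a=a_0+b$. The method seeks $Y_h=(y_h,\widehat y_h)\in X_h$ and $Z_h\in X_h^0$, with $u_h=\widehat y_h|_\Gamma$, such that
\begin{equation}\label{hdg}
\begin{aligned}
a(Y_h,W)&=0&&\forall W\in X_h^0,\\
a(V,Z_h)&=(y_h-y_d,v)_\Omega+\gamma\ip{u_h}{\widehat v}_\Gamma&&\forall V\in X_h .
\end{aligned}
\end{equation}
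This is the system in \cite[Section 3.2]{HMSZ}. Its flux equations say that $\bm q_h=-GY_h$ and $\bm p_h=-GZ_h$. To obtain \eqref{hdg}, subtract the edge equations from the element equations and integrate the convection term of the state equation by parts.

We use
\[
|V|_{1,K}^2=\|\nabla v\|_K^2+h^{-1}\|[V]\|_{\partial K}^2,\qquad|V|_{1,h}^2=\sum_K|V|_{1,K}^2,\qquad\|V\|_{0,h}^2=\|v\|_\Omega^2+h^2a_0(V,V).
\]
Trace and inverse inequalities give
\begin{equation}\label{bounds}
a_K(V,V)\simeq|V|_{1,K}^2,\qquad h^{1/2}\|\widehat w\|_{\dT}\lesssim\|W\|_{0,h},\qquad|b(V,W)|\lesssim|V|_{1,h}\|W\|_{0,h}.
\end{equation}
For $W\in X_h^0$, the discrete Poincar\'e inequality gives $\|W\|_{0,h}\lesssim|W|_{1,h}$, and integration by parts gives
\[
b(W,W)=\ip{(\tau_2+\tfrac12\bb\cdot\bn)[W]}{[W]}_{\dT}-\tfrac12(w\nabla\cdot\bb,w)_\Omega\ge0 .
\]
So each $\mu\in M_h(\partial)$ has a unique extension $E_h\mu\in X_h$ whose edge component is $\mu$ on $\Gamma$ and which satisfies $a(E_h\mu,W)=0$ for all $W\in X_h^0$. Let $S_h\mu$ be its element component. Then \eqref{hdg} reduces to $y_h=S_hu_h$ and the uniquely solvable equation
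\begin{equation}\label{reduced}
\gamma\ip{u_h}{\mu}_\Gamma+(S_hu_h-y_d,S_h\mu)_\Omega=0\qquad\forall\mu\in M_h(\partial).
\end{equation}

\section{Error Analysis}

\subsection{Assumptions and Main Results}

Constants may now also depend on $k$, on the mesh regularity, and on the bound for $\tau_2$.

A \emph{uniform mesh} of a square consists of squares of side $H$, cut by parallel diagonals, so that $h=\sqrt2H$. On such a mesh we orient each side so that, on every boundary edge $e$, the arclength $s$ increases away from the right angle of the adjacent triangle. The midpoint of $e$ has arclength $s_e$.

\begin{theorem}\label{main}
Assume \eqref{beta}, \eqref{alpha} and \eqref{tau}, and let $\bb$ have the admissible modulus $m$. On quasi-uniform triangulations,
\begin{equation}\label{upper}
\|u-u_h\|_\Gamma\lesssim\begin{cases}h\,m(h),&k\ge1,\\ h\,\Lambda(h),&k=0.\end{cases}
\end{equation}
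For every admissible $m$, the data of Section \ref{sec:example} satisfy the reverse inequality for all small $h$. This holds on all quasi-uniform triangulations if $k\ge1$, and on uniform meshes if $k=0$.
\end{theorem}

The lower bound for $k=0$ comes from an expansion of the error. By Lemma \ref{split}, $\Delta z$ has the trace
\[
\Delta z|_\Gamma=y_d-(1+\gamma\bb\cdot\bn)u\in L^2(\Gamma).
\]

\begin{theorem}\label{expansion}
In addition to the assumptions of Theorem \ref{main}, let $k=0$, let $\Omega$ be a square, and let the meshes be uniform. Put
\[
\kappa=1-\frac3{5+8\sqrt2}.
\]
There is an absolute constant $\kappa'$ such that
\begin{equation}\label{exp}
\big\|u-u_h-\big(\kappa\,\partial_sP_1u-\kappa'\gamma^{-1}\Delta z\big)(s-s_e)\big\|_\Gamma\lesssim h\,m(h).
\end{equation}
If $\Lambda(0)<\infty$, then
\begin{equation}\label{limit}
\lim_{h\to0}\frac{\|u-u_h\|_\Gamma}h=\frac1{\sqrt{24}}\big\|\kappa\,\partial_su-\kappa'\gamma^{-1}\Delta z\big\|_\Gamma .
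\end{equation}
This limit is positive if $\operatorname{ess\,inf}_\Omega y_d>0$.
\end{theorem}

The test problem of \cite[Section 5]{HMSZ} has a square domain, a constant field and $y_d\ge1$. Under \eqref{tau}, its control error for $k=0$ on uniform meshes is therefore of exact order $h$. For general continuous fields we obtain the following.

\begin{corollary}\label{cor}
Assume \eqref{beta}, \eqref{tau}, $\omega<2\pi/3$, and $y_d\in H^t(\Omega)$ for some $t>1/2$. Let $r_0(h)=h|\log h|^{1/2}$, and let $r_k(h)=h$ for $k\ge1$. Then $\|u-u_h\|_\Gamma=o(r_k(h))$ on quasi-uniform triangulations.

Conversely, let $\epsilon(h)>0$ tend to zero as $h\to0$. There is a continuous divergence-free field on the closed unit square such that, for $y_d=1$, uniform meshes and every $k\ge0$,
\[
\|u-u_h\|_\Gamma\ge\epsilon(h)\,r_k(h)\qquad\text{for all small }h.
\]
\end{corollary}

\subsection{Preliminary material}

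For $\varphi\in H^2(K)$ let $\I\varphi=(\Pi\varphi,P_M\varphi)$, and define on $\partial K$
\[
R\varphi=(\nabla\varphi-\bm\Pi\nabla\varphi)\cdot\bn-h^{-1}(\varphi-\Pi\varphi).
\]
The operator $R$ annihilates polynomials of degree $k+1$, and
\begin{equation}\label{R}
\|R\varphi\|_{\partial K}+h^{-1}\|[\I\varphi]\|_{\partial K}\lesssim h^{1/2}\|D^2\varphi\|_K .
\end{equation}

\begin{lemma}
For $V\in X_h$ and $\varphi\in H^2(K)$,
\begin{equation}\label{cons0}
a_K(V,\I\varphi)=(v,-\Delta\varphi)_K+\ip{\widehat v}{\partial_{\bn}\varphi}_{\partial K}+\ip{[V]}{R\varphi}_{\partial K}.
\end{equation}
For $\varphi\in H^2(\Omega)\cap H_0^1(\Omega)$,
\begin{equation}\label{cons}
a(V,\I\varphi)=(v,L^*\varphi)_\Omega+\ip{\widehat v}{\partial_{\bn}\varphi}_\Gamma+\ip{[V]}{R\varphi}_{\dT}+O\big(h^2|V|_{1,h}\|\varphi\|_{H^2(\Omega)}\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $G\I\varphi=\bm\Pi\nabla\varphi$. Since $\nabla v$ has degree $k$ and $[V]$ has degree $k+1$,
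\[
a_K(V,\I\varphi)=(\nabla v,\nabla\varphi)_K-\ip{[V]}{\bm\Pi\nabla\varphi\cdot\bn+h^{-1}(\varphi-\Pi\varphi)}_{\partial K}.
\]
Integration by parts gives \eqref{cons0}. Replacing $\I\varphi$ by $(\varphi,\varphi)$ in $b(V,\I\varphi)$ produces the remainder in \eqref{cons}. What is left of $b$ is
\[
(\bb\cdot\nabla v,\varphi)_{\Th}-\ip{\bb\cdot\bn[V]}{\varphi}_{\dT}=-(v,\nabla\cdot(\bb\varphi))_\Omega .\qedhere
\]
\end{proof}

The main consistency error involves only the jumps of $V$. The next lemma bounds these jumps.

\begin{lemma}\label{jump}
If $V\in X_h^0$ and $|a_0(V,W)|\le\Theta\|W\|_{0,h}$ for all $W\in X_h^0$, then $\|[V]\|_{\dT}\lesssim h^{3/2}\Theta$.
\end{lemma}

\begin{proof}
By the Riesz theorem there is $V_*=(v_*,\widehat v_*)\in X_h^0$ with $\|V_*\|_{0,h}\le\Theta$ and
\[
a_0(V,W)=(v_*,w)_\Omega+h^2a_0(V_*,W)\qquad\forall W\in X_h^0.
\]
Let $\varphi\in H^2(\Omega)\cap H^1_0(\Omega)$ solve $-\Delta\varphi=v_*$, so that $\|D^2\varphi\|_\Omega\lesssim\Theta$. By \eqref{cons0} and \eqref{R},
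\[
a_0(V-\I\varphi,W)=h^2a_0(V_*,W)-\ip{[W]}{R\varphi}_{\dT}\lesssim h\Theta|W|_{1,h}.
\]
Thus $|V-\I\varphi|_{1,h}\lesssim h\Theta$, and \eqref{R} bounds $[\I\varphi]$.
\end{proof}

From now on $A$ is the field of Lemma \ref{hess}. A subscript $K$ or $e$ on a function denotes its mean over that element or edge, and $\bar A|_K=A_K$. Note that $|A_K-A_e|\lesssim\|\nabla A\|_K$ for $e\subset\partial K$.

\begin{lemma}
We have
\begin{gather}
\|D^2z-\bar A\|_\rho\lesssim m(h),\label{Abar}\\
h^{-1}\|u-P_1u\|_\Gamma+\|\bar A\bt-\gamma(\partial_sP_1u)\bn\|_\Gamma+\|\tr\bar A-\Delta z\|_\Gamma\lesssim m(h),\label{Atrace}\\
\|\bar A\|_\Gamma+\|\bar A\|_\rho\lesssim\Lambda(h).\label{Asize}
\end{gather}
\end{lemma}

\begin{proof}
The Poincar\'e and trace inequalities give
\[
\|A-\bar A\|_\rho+\|A-\bar A\|_\Gamma\lesssim h^{1/2}\|\nabla A\|_\Omega\lesssim m(h).
\]
This proves \eqref{Abar}. In particular, the $L^2$ norm of $D^2z-\bar A$ over the elements touching $\Gamma$ is $O(h^{1/2}m(h))$.

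For a boundary edge $e\subset\partial K$ there is an affine field $\bm l$ with gradient $A_K$ such that
\[
\|\gamma u\bn-\bm l\|_e=\|\nabla z-\bm l\|_e\lesssim h^{1/2}\|D^2z-A_K\|_K .
\]
Summation and an inverse inequality bound the first two terms in \eqref{Atrace}. For the third, $\|(\Delta z)_K-\tr A_K\|_e\lesssim h^{-1/2}\|D^2z-A_K\|_K$. Moreover, the functions $F$ and $g$ of Lemma \ref{split} satisfy $|F-F_K|\lesssim m(h)$ on $K$ and $\|g-g_K\|_e\lesssim h^\alpha|g|_{H^{1/2+\alpha}(K)}$. This proves \eqref{Atrace}.

Lemma \ref{ureg} gives $\|\partial_sP_1u\|_\Gamma\lesssim\|\partial_s\tilde u\|_\Gamma+h^{-1}\|u-\tilde u\|_\Gamma\lesssim\Lambda(h)$. A symmetric matrix $B$ is determined by $B\bt$ and $\tr B$, so \eqref{Atrace} yields $\|\bar A\|_\Gamma\lesssim\Lambda(h)$. Finally, the one-dimensional Hardy inequality, applied transversally to $\Gamma$, gives $\|A\|_\rho\lesssim\|A\|_\Gamma+h^{1/2}\|A\|_{H^1(\Omega)}$. This proves \eqref{Asize}.
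\end{proof}

\subsection{Proof of Main Results}

Steps 1--4 prove the upper bounds. Steps 5 and 6 identify the leading error term for $k=0$, and Step 7 derives the lower bounds.

\subsubsection{Step 1: Estimates for the discrete extension.}

\begin{lemma}\label{ext}
For $\mu\in M_h(\partial)$,
\begin{gather}
h^{1/2}|E_h\mu|_{1,h}+\|[E_h\mu]\|_{\dT}+\|S_h\mu\|_\Omega\lesssim\|\mu\|_\Gamma,\label{stab}\\
\|S_h\mu-S\mu\|_\Omega\lesssim h^{1/2}\|[E_h\mu]\|_{\dT}+h^{3/2}\|\mu\|_\Gamma .\label{dual}
\end{gather}
If $\mu\in L^2(\Gamma)$ has mean zero on every boundary edge, then $\|S\mu\|_\Omega\lesssim h^{1/2}\|\mu\|_\Gamma$.
\end{lemma}

\begin{proof}
Let $V_0\in X_h$ be the extension of $\mu$ by zero to all elements and interior edges. Then $|V_0|_{1,h}=h^{-1/2}\|\mu\|_\Gamma$. For $W=E_h\mu-V_0\in X_h^0$,
\[
|W|_{1,h}^2\lesssim a(W,W)=-a(V_0,W)\lesssim|V_0|_{1,h}|W|_{1,h}.
\]
This bounds the first two terms in \eqref{stab}.

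For $\varphi\in H^2(\Omega)\cap H^1_0(\Omega)$ we have $a(E_h\mu,\I\varphi)=0$. So \eqref{cons} and \eqref{veryweak} give
\[
(S_h\mu-S\mu,L^*\varphi)_\Omega=-\ip{[E_h\mu]}{R\varphi}_{\dT}+O\big(h^{3/2}\|\mu\|_\Gamma\|\varphi\|_{H^2(\Omega)}\big).
\]
This proves \eqref{dual}, and hence the rest of \eqref{stab}. For the last claim, subtract the edge means of $\partial_{\bn}\varphi$ in \eqref{veryweak}.
\end{proof}

\subsubsection{Step 2: A weighted estimate for the jumps.}

\begin{lemma}\label{weighted}
For $\mu\in M_h(\partial)$ we have $\|\rho\,[E_h\mu]\|_{\dT}\lesssim h\|\mu\|_\Gamma$.
\end{lemma}

\begin{proof}
By linearity we may assume that $\mu$ is supported on one side $\Gamma_i$. Let $\ell=\ell_i$ and $V=E_h\mu$. Multiplication by $\ell$ removes the boundary data, which will let us apply Lemma \ref{jump}.

For $W\in X_h$ put $W^\ell=(\Pi(\ell w),P_M(\ell\widehat w))$. Then
\begin{gather*}
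(GW^\ell,\bm r)_K=(\nabla(\ell w),\bm r)_K-\ip{\ell[W]}{\bm r\cdot\bn}_{\partial K},\\
\ell w-\Pi(\ell w)=(1-\Pi)\big((\ell-\ell_K)(w-w_K)\big).
\end{gather*}
Since $|\ell-\ell_K|\le h$ on $K$, these identities imply
\begin{equation}\label{product}
\|GW^\ell-\ell_KGW-w_K\nabla\ell\|_K+h^{-1/2}\|[W^\ell]-\ell_K[W]\|_{\partial K}\lesssim h|W|_{1,K}.
\end{equation}
In particular, $\|W^\ell\|_{0,h}\lesssim\|W\|_{0,h}$.

Let $W\in X_h^0$. Applying \eqref{product} to $V$ and to $W$ gives
\[
a_0(V^\ell,W)=a_0(V,W^\ell)+\sum_K(v_K\nabla\ell,GW)_K-\sum_K(GV,w_K\nabla\ell)_K+O(h|V|_{1,h}|W|_{1,h}).
\]
We claim that each term on the right is $O(|V|_{1,h}\|W\|_{0,h})$. This is immediate for the last two. The first equals $-b(V,W^\ell)$, so \eqref{bounds} applies. Since $\widehat v\widehat w$ is single valued and vanishes on $\Gamma$, the second equals
\[
\sum_K\ip{v_K-\widehat v}{\widehat w\,\nabla\ell\cdot\bn}_{\partial K},
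\]
and $\|v_K-\widehat v\|_{\partial K}\lesssim h^{1/2}|V|_{1,K}$. The claim follows from \eqref{bounds}.

Since $\ell\mu=0$, we have $V^\ell\in X_h^0$. Lemma \ref{jump} and \eqref{product} now give
\[
\|(\ell+h)[V]\|_{\dT}\lesssim h^{3/2}|V|_{1,h}\lesssim h\|\mu\|_\Gamma .
\]
It remains to note that $\rho\le\ell+h$.
\end{proof}

\subsubsection{Step 3: Estimate for $S_hP_Mu-y$.}

\begin{lemma}\label{stateerr}
We have $\|S_hP_Mu-y\|_\Omega\lesssim h^{1+\alpha}$.
\end{lemma}

\begin{proof}
By Lemma \ref{ureg}, $u$ is the trace of a function in $H^{1+\alpha}(\mathbb R^2)$. Mollifying it at scale $h$ with an even kernel gives $U$ with
\[
\|u-U\|_\Gamma\lesssim h^{1/2+\alpha},\qquad\|U\|_{H^2(\Omega)}\lesssim h^{\alpha-1}.
\]
Let $V=E_hP_MU-\I U\in X_h^0$. For $W\in X_h^0$, \eqref{bounds}, \eqref{stab} and \eqref{cons0} give
\[
|a_0(V,W)|=|b(E_hP_MU,W)+a_0(\I U,W)|\lesssim(h^{-1/2}+h^{\alpha-1})\|W\|_{0,h}.
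\]
Lemma \ref{jump} and \eqref{R} yield $\|[E_hP_MU]\|_{\dT}\lesssim h^{1/2+\alpha}$. By \eqref{stab}, the same bound holds with $u$ in place of $U$. Hence \eqref{dual} gives $\|(S_h-S)P_Mu\|_\Omega\lesssim h^{1+\alpha}$. Finally, the last part of Lemma \ref{ext} gives $\|S(u-P_Mu)\|_\Omega\lesssim h^{1/2}\|u-P_Mu\|_\Gamma\lesssim h^{1+\alpha}$.
\end{proof}

\subsubsection{Step 4: The error equation and the upper bounds.}

For a symmetric matrix $B$ let $Q_B(x)=\frac12x\cdot Bx$. Define
\[
\varepsilon_h=u_h-P_Mu,\qquad\mathcal E(\mu)=\sum_K\ip{[E_h\mu]}{RQ_{A_K}}_{\partial K}.
\]

\begin{lemma}
For all $\mu\in M_h(\partial)$,
\begin{equation}\label{erroreq}
\gamma\ip{\varepsilon_h}{\mu}_\Gamma+(S_h\varepsilon_h,S_h\mu)_\Omega=\mathcal E(\mu)+O\big(h\,m(h)\|\mu\|_\Gamma\big).
\end{equation}
\end{lemma}

\begin{proof}
Take $V=E_h\mu$ and $\varphi=z$ in \eqref{cons} to get
\[
0=(y-y_d,S_h\mu)_\Omega+\gamma\ip{u}{\mu}_\Gamma+\ip{[E_h\mu]}{Rz}_{\dT}+O(h^{3/2}\|\mu\|_\Gamma).
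\]
Subtract this from \eqref{reduced} and use Lemma \ref{stateerr}. This gives \eqref{erroreq} with $\ip{[E_h\mu]}{Rz}_{\dT}$ in place of $\mathcal E(\mu)$. The weight $\rho$ varies by a bounded factor on each element. So \eqref{R}, Lemma \ref{weighted} and \eqref{Abar} give
\[
|\ip{[E_h\mu]}{Rz}_{\dT}-\mathcal E(\mu)|\lesssim\|\rho[E_h\mu]\|_{\dT}\,\|D^2z-\bar A\|_\rho\lesssim h\,m(h)\|\mu\|_\Gamma .\qedhere
\]
\end{proof}

If $k\ge1$, then $R$ annihilates quadratics and $\mathcal E=0$. If $k=0$, the same weighted estimate and \eqref{Asize} give
\[
|\mathcal E(\mu)|\lesssim h\|\bar A\|_\rho\|\mu\|_\Gamma\lesssim h\Lambda(h)\|\mu\|_\Gamma .
\]
Take $\mu=\varepsilon_h$ in \eqref{erroreq}. Since $\|u-P_Mu\|_\Gamma\le\|u-P_1u\|_\Gamma\lesssim h\,m(h)$, we obtain \eqref{upper}.

\subsubsection{Step 5: A cell problem for $k=0$.}

In Steps 5 and 6 we work under the assumptions of Theorem \ref{expansion}, with the sides of $\Omega$ parallel to the axes.

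\begin{lemma}\label{cell}
For each symmetric matrix $B$ there are $\Phi^B=(\phi^B,\widehat\phi^B)\in X_h$ and a function $\chi^B$ on $\dT$, both linear in $B$, such that
\begin{equation}\label{celleq}
a_K(V,\Phi^B)+\ip{[V]}{RQ_B}_{\partial K}=\ip{\widehat v}{\chi^B}_{\partial K}\qquad\forall V\in X_h,\ K\in\Th .
\end{equation}
They have the following properties.
\begin{enumerate}
\item[(a)] $|\phi^B|+|\widehat\phi^B|+h|\chi^B|\lesssim h^2|B|$. Moreover, $\widehat\phi^B=0$ on horizontal edges and $\widehat\phi^B=h^2l(B)$ on vertical edges, for a fixed linear functional $l$.
\item[(b)] $\chi^B$ is affine with mean zero on each edge. Its two values on an interior edge add up to zero.
\item[(c)] There are absolute constants $\kappa',\kappa''$ such that, on each boundary edge,
\[
\chi^B=(-\kappa\,\bn\cdot B\bt+\kappa'\tr B+\kappa''\,\bt\cdot B\bt)(s-s_e).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
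On one triangle $K$, consider the pairs $V$ for which $\widehat v$ is constant on each edge. The form $a_K$ is positive definite on this space modulo constants, and $[V]=0$ for a constant pair. So there is a $\Phi^B$ in this space for which the left side of \eqref{celleq} vanishes on the space. It is unique once we require $\widehat\phi^B=0$ on the horizontal edge. For general $V$, the left side then depends only on the three slopes of $\widehat v$. This defines $\chi^B$, affine with mean zero on each edge. The bounds in (a) follow by scaling.

The point reflection in the midpoint of an interior edge exchanges the two adjacent triangles. It changes $Q_B$ by an affine function, which $R$ annihilates. It therefore exchanges the two local solutions. On the common edge it preserves constants and changes the sign of affine functions with mean zero. Hence $\widehat\phi^B$ is single valued and depends only on the direction of the edge, and (b) holds.

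The construction of $\chi^B$ commutes with isometries, including the reflection that exchanges the legs of $K$. By linearity and scaling, (c) holds with some absolute constants. It remains to compute the first one.

Scale $K$ to the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. The penalty $h^{-1}$ becomes $\sigma=H/h=1/\sqrt2$. Take $Q_B=x_1x_2$. On the bottom edge $\bn\cdot B\bt=-1$ and $\tr B=\bt\cdot B\bt=0$, so the required constant is the slope of $\chi^B$ there.

The function $P_MQ_B$ is constant on each edge. So $Z=\I Q_B+\Phi^B$ has an edgewise constant edge component, and by \eqref{cons0},
\begin{equation}\label{Z}
a_K(V,Z)=\ip{\widehat v}{\partial_{\bn}Q_B+\chi^B}_{\partial K}\qquad\text{for all }V.
\end{equation}
By symmetry, the element component of $Z$ is $c_0+c_1(x_1+x_2)$. Its edge component is $0$ on the legs and some $c_2$ on the hypotenuse. Then $GZ=2c_2(1,1)$, and $\partial_{\bn}Q_B$ has integral one over the hypotenuse. By \eqref{Z}, the coefficients minimize
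\[
2c_2^2+\frac\sigma2\Big(2\big(c_0+\tfrac12c_1\big)^2+\tfrac16c_1^2+\sqrt2\,(c_0+c_1-c_2)^2\Big)-c_2 .
\]
The equations for $c_0$ and $c_1$ give $c_0=-c_1/3$ and $c_2=(4+\sqrt2)c_1/6$. The equation for $c_2$ then reads $4c_2+\sigma c_1/3=1$, so
\[
c_1=\frac3{8+2\sqrt2+\sigma}.
\]
Finally, test \eqref{Z} with $v=0$, $\widehat v=x_1-\frac12$ on the bottom edge, and $\widehat v=0$ elsewhere. Here $GV=0$, and $\partial_{\bn}Q_B=-x_1$ on that edge. The slope of $\chi^B$ is therefore
\begin{equation}\label{kappa}
1-\sigma c_1=1-\frac{3\sigma}{8+2\sqrt2+\sigma},
\end{equation}
which equals $\kappa$ for $\sigma=1/\sqrt2$.
\end{proof}

\subsubsection{Step 6: The leading term of the error.}

Define $\chi_h\in M_h(\partial)$ by $\chi_h=\chi^{A_K}$ on each boundary edge of $K$.

\begin{lemma}\label{lead}
For $\mu\in M_h(\partial)$ we have $\mathcal E(\mu)=\ip{\chi_h}{\mu}_\Gamma+O(h\,m(h)\|\mu\|_\Gamma)$.
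\end{lemma}

\begin{proof}
Let $V=E_h\mu$. By \eqref{celleq},
\[
\mathcal E(\mu)=\sum_K\ip{\widehat v}{\chi^{A_K}}_{\partial K}-\sum_Ka_K(V,\Phi^{A_K})=:T_1-T_2 .
\]
Since $|V|_{1,h}\lesssim h^{-1/2}\|\mu\|_\Gamma$, it suffices to bound $T_1-\ip{\chi_h}{\mu}_\Gamma$ and $T_2$ by $Ch^{3/2}m(h)|V|_{1,h}$.

The boundary edges contribute $\ip{\chi_h}{\mu}_\Gamma$ to $T_1$. By Lemma \ref{cell}(a) and (b), the contribution of an edge $e$ shared by $K$ and $K'$ has absolute value
\[
|\ip{\widehat v-v_K}{\chi^{A_K-A_{K'}}}_e|\lesssim h^2|V|_{1,K}\|\nabla A\|_{K\cup K'}.
\]
Summing and using \eqref{A} gives the bound for $T_1$.

For $T_2$ we glue the local solutions into a test function in $X_h^0$. Let $d_1$ and $d_2$ be the distances to the vertical and to the horizontal sides of $\Omega$, and let $\theta=d_2/(d_1+d_2)$. With $x_K$ the centroid of $K$ and $x_e$ the midpoint of $e$, define $W=(w,\widehat w)$ by
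\[
w|_K=\phi^{A_K}-h^2\theta(x_K)\,l(A_K),\qquad\widehat w|_e=\widehat\phi^{A_e}-h^2\theta(x_e)\,l(A_e).
\]
Since $\theta=0$ on the horizontal sides and $\theta=1$ on the vertical sides, $W\in X_h^0$. Also $\|W\|_{0,h}\lesssim h^2(\|A\|_\Omega+h\|\nabla A\|_\Omega)\lesssim h^2$. Therefore
\[
|a_0(V,W)|=|b(V,W)|\lesssim h^2|V|_{1,h}.
\]
On $K$, the element component of $W-\Phi^{A_K}$ is constant. For $e\subset\partial K$ we have $|\theta(x_e)-\theta(x_K)|\lesssim h/\rho_c(x_K)$. Hence
\[
|W-\Phi^{A_K}|_{1,K}\lesssim h^2\Big(\max_{e\subset\partial K}|A_e-A_K|+\frac{h|A_K|}{\rho_c(x_K)}\Big)\lesssim h^2\big(\|\nabla A\|_K+\|A/\rho_c\|_K\big).
\]
By \eqref{A}, $|T_2-a_0(V,W)|\lesssim h^{3/2}m(h)|V|_{1,h}$, which completes the proof.
\end{proof}

The function $\chi_h$ has mean zero on each edge, and $\|\chi_h\|_\Gamma\lesssim h\Lambda(h)$ by \eqref{Asize}. Lemma \ref{ext} gives
\[
\|S_h\chi_h\|_\Omega\lesssim h^{3/2}\Lambda(h)\lesssim h\,m(h).
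\]
Insert Lemma \ref{lead} into \eqref{erroreq}, and take $\mu=\varepsilon_h-\gamma^{-1}\chi_h$. We obtain
\[
\|u_h-P_1u-\gamma^{-1}\chi_h\|_\Gamma\lesssim h\,m(h).
\]
Lemma \ref{cell}(c) and \eqref{Atrace} now yield \eqref{exp}.

\subsubsection{Step 7: The lower bounds.}

\begin{proof}[End of the proof of Theorem \ref{expansion}]
Let $\Lambda(0)<\infty$. Then $u\in H^1(\Gamma)$, so $\partial_sP_1u\to\partial_su$ in $L^2(\Gamma)$. The functions $(s-s_e)^2/h^2$ converge weak-$*$ in $L^\infty(\Gamma)$ to $1/24$. Since $m(h)\to0$, \eqref{limit} follows from \eqref{exp}.

Suppose that $\operatorname{ess\,inf}y_d>0$ and that the limit is zero. Then on each side
\[
\kappa\gamma\,\partial_su+\kappa'(1+\gamma\bb\cdot\bn)u=\kappa'y_d ,
\]
and $u$ vanishes at both endpoints. Multiplying by an integrating factor and integrating over the side shows that $\kappa'=0$. But then $u\equiv0$, contrary to \eqref{nonzero}.
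\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Take the data of Section \ref{sec:example}. For $k\ge1$, apply Theorem \ref{rough}(a) to $w=u_h$, with $N\simeq1/h$.

For $k=0$, \eqref{exp} and Theorem \ref{rough}(b) give
\[
\|u-u_h\|_\Gamma\ge\frac{\kappa h}{\sqrt{24}}\|\partial_sP_1u\|_\Gamma-Ch\ge h\big(c\Lambda(h)-C'\big).
\]
This proves the claim if $\Lambda(0)=\infty$. If $\Lambda(0)<\infty$, the claim follows from the positivity of \eqref{limit}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{majorant}, the field has an admissible modulus $m$. Since $m(0+)=0$, we have $\Lambda(h)=o(|\log h|^{1/2})$, and \eqref{upper} gives the first claim.

For the converse, apply \eqref{majorant} to $\varpi(t)=\sup_{h\le t}\min\{1,\epsilon(h)^{1/2}\}$, and take the field of Section \ref{sec:example}. Since $\Lambda(h)\ge m(h)|\log h|^{1/2}$, Theorem \ref{main} gives $\|u-u_h\|_\Gamma\gtrsim\epsilon(h)^{1/2}r_k(h)$. This implies the claim for small $h$.
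\end{proof}

\begin{remark}
The logarithm depends on the constant in the stabilization. On uniform meshes, replace $h^{-1}$ in the method by $\sigma/H$ with a fixed $\sigma>0$. Steps 1--6 are unchanged, so \eqref{exp} holds with $\kappa$ given by \eqref{kappa} and with $\kappa'$ depending on $\sigma$. We have $\kappa=0$ exactly when $\sigma=4+\sqrt2$. For this value and these meshes, the lowest order control error is $O(h)$ for all data satisfying \eqref{beta} and \eqref{alpha}. For every other $\sigma$, the lower bound $h\Lambda(h)$ persists when $\Lambda(0)=\infty$.
\end{remark}

\section{Conclusion}

For polygons with angles below $2\pi/3$, targets in $H^t$ with $t>1/2$, and quasi-uniform triangulations, we bounded the control error of the HDG method of \cite{HMSZ} in terms of an admissible modulus of continuity of the convection field. A flow on a square shows that the bounds $h\,m(h)$ for $k\ge1$ and $h\Lambda(h)$ for $k=0$ are sharp. The first cannot be improved by raising the fixed degree or by redistributing the boundary nodes. The second comes from an error in the slope of the discrete control, which we computed on uniform meshes.

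We do not know whether the lower bound for $k=0$ holds on every quasi-uniform family of triangulations. Sharp rates for the state variables, and the three-dimensional problem, are not addressed here.

\begin{thebibliography}{99}

\bibitem{AP} J.~M. Anderson and L.~D. Pitt, \emph{Probabilistic behaviour of functions in the Zygmund spaces $\Lambda^*$ and $\lambda^*$}, Proc. London Math. Soc. 59 (1989).

\bibitem{AMPR} T.~Apel, M.~Mateos, J.~Pfefferer, and A.~R\"osch, \emph{Error estimates for Dirichlet control problems in polygonal domains}, arXiv:1704.08843.

\bibitem{ASV} D.~N. Arnold, L.~R. Scott, and M.~Vogelius, \emph{Regular inversion of the divergence operator with Dirichlet boundary conditions on a polygon}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 15 (1988).

\bibitem{BHY} P.~Benner, M.~Hinze, and H.~Y\"ucel, \emph{A local discontinuous Galerkin method for Dirichlet boundary control problems}, arXiv:2601.18969.

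\bibitem{CR} E.~Casas and J.-P. Raymond, \emph{Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations}, SIAM J. Control Optim. 45 (2006).

\bibitem{CFSZ} G.~Chen, G.~Fu, J.~R. Singler, and Y.~Zhang, \emph{A class of embedded DG methods for Dirichlet boundary control of convection diffusion PDEs}, arXiv:1811.09686.

\bibitem{CMZ} G.~Chen, P.~Monk, and Y.~Zhang, \emph{$L^\infty$ norm error estimates for HDG methods applied to the Poisson equation with an application to the Dirichlet boundary control problem}, arXiv:2005.07805.

\bibitem{Dau} M.~Dauge, \emph{Elliptic Boundary Value Problems on Corner Domains}, Lecture Notes in Math. 1341, Springer, 1988.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{II} W.~Gong, W.~Hu, M.~Mateos, J.~R. Singler, X.~Zhang, and Y.~Zhang, \emph{A new HDG method for Dirichlet boundary control of convection diffusion PDEs II: Low regularity}, SIAM J. Numer. Anal. 56 (2018), 2262--2287; arXiv:1801.01056.

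\bibitem{Gri} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{HMW} T.~Horger, J.~M. Melenk, and B.~Wohlmuth, \emph{On optimal $L^2$- and surface flux convergence in FEM (extended version)}, arXiv:1501.03003.

\bibitem{HMSZ} W.~Hu, M.~Mateos, J.~R. Singler, and Y.~Zhang, \emph{A new HDG method for Dirichlet boundary control of convection diffusion PDEs I: High regularity}, arXiv:1801.01461.

\bibitem{LM} M.~G. Larson and A.~Massing, \emph{$L^2$-error estimates for finite element approximations of boundary fluxes}, arXiv:1401.6994.

\bibitem{MRV} S.~May, R.~Rannacher, and B.~Vexler, \emph{Error analysis for a finite element approximation of elliptic Dirichlet boundary control problems}, SIAM J. Control Optim. 51 (2013).

\bibitem{MWY} L.~Mu, J.~Wang, and X.~Ye, \emph{Weak Galerkin finite element methods on polytopal meshes}, Int. J. Numer. Anal. Model. 12 (2015).

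\bibitem{PV} J.~Pfefferer and B.~Vexler, \emph{Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains}, arXiv:2401.02399.

\bibitem{PW} J.~Pfefferer and M.~Winkler, \emph{Finite element error estimates for normal derivatives on boundary concentrated meshes}, arXiv:1804.05723.

\bibitem{SSW} A.~H. Schatz, I.~H. Sloan, and L.~B. Wahlbin, \emph{Superconvergence in finite element methods and meshes that are locally symmetric with respect to a point}, SIAM J. Numer. Anal. 33 (1996).

\bibitem{Stein} E.~M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.

\bibitem{WZ} M.~Weiss and A.~Zygmund, \emph{A note on smooth functions}, Indag. Math. 21 (1959).

\end{thebibliography}

\end{document}
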